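# A SHORT PROOF OF THE STRONG LAW FOR BOOTSTRAP MOMENTS, WITH A CORRECTED HYPOTHESIS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Suppose that $E|X|^{r+\delta}<\infty$, where $r$ is a positive integer and $0<\delta\le r$, and that the bootstrap sample size satisfies $\liminf m(n)n^{-\beta}>0$. Hu (1991) asserted that the bootstrap $r^{th}$ moment is strongly consistent whenever $\beta>\frac{r-\delta}{r+\delta}$. We show that this is false when the successive bootstrap samples are drawn independently. The missing hypothesis is $E|X|^{r/\beta}<\infty$, which is automatic for $\beta\ge\frac{r}{r+\delta}$. With this hypothesis, the theorem follows in a few lines from the exponential Markov inequality. Without it, consistency fails for independent samples of size $\lceil n^\beta\rceil$. We also prove Hu's conclusion on his whole range of $\beta$ when all the samples are quantile transforms of one sequence of uniform variables.

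KEY WORDS AND PHRASES. Bootstrap moment, Strong law of large numbers, Complete convergence, Counterexample.

2020 AMS SUBJECT CLASSIFICATION CODES. Primary 60F15; secondary 62G09.

## 1. INTRODUCTION

Let $X,X_1,X_2,\ldots$ be independent, identically distributed real random variables on $(\Omega,\mathcal F,P)$. We assume that

$$E|X|^{r+\delta}<\infty,\qquad r\text{ a positive integer},\quad 0<\delta\le r. \tag{1.1}$$

For $w\in\Omega$, let $F_n$ be the empirical distribution function of $X_1(w),\ldots,X_n(w)$. The $n^{th}$ bootstrap sample consists of $m(n)$ independent draws $X_{n1},\ldots,X_{nm(n)}$ from $F_n$. We write $P^*$ and $E^*$ for probability and expectation over these draws, with $w$ held fixed, and put

$$\mu_r=EX^r,\qquad \mu_{n;r}=\frac1n\sum_{i=1}^nX_i^r,\qquad \mu^*_{n;r}=\frac1{m(n)}\sum_{i=1}^{m(n)}X_{ni}^r .$$

The question is for which $\beta>0$ the growth condition

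$$\liminf_{n\to\infty}m(n)n^{-\beta}>0 \tag{1.2}$$

ensures that, for almost all $w$,

$$P^*(\mu^*_{n;r}\to\mu_r)=1. \tag{1.3}$$

Theorem 2.1 of Hu [1] asserts that $\beta>\frac{r-\delta}{r+\delta}$ is enough. It places no restriction on the joint law of the samples for different $n$, and its proof aims to show that, for almost all $w$,

$$\sum_{n=1}^\infty P^*\big(|\mu^*_{n;r}-\mu_{n;r}|>\epsilon\big)<\infty\quad\text{for every }\epsilon>0. \tag{1.4}$$

Since $\mu_{n;r}\to\mu_r$, the two Borel–Cantelli lemmas show that (1.4) is equivalent to the validity of (1.3) under every joint law of the samples.

**In this generality Hu's theorem is false, so it cannot be proved as stated.** For instance, take $r=\delta=1$, $P(X>x)=x^{-3}$ for $x\ge1$, and $m(n)=\lceil n^{1/3}\rceil$. All of Hu's hypotheses hold, but by Theorem 2.4 below the means of independently drawn bootstrap samples are almost surely unbounded.

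This note gives a short proof for every distribution satisfying (1.1) and every $\beta>0$ for which the assertion is true. Theorem 2.1 shows that (1.2) implies (1.4) if $E|X|^{r/\beta}<\infty$, and Theorem 2.4 shows that it does not otherwise. If the assertion is instead read as allowing us to choose the joint law of the samples, then it holds on the whole stated range of $\beta$. This is Theorem 2.6.

The closest earlier results concern $r=1$. Bickel and Freedman [2] obtained convergence in $P^*$-probability from a first moment. Athreya [3], using an inequality of Kurtz, proved (1.3) under (1.2) when $E|X|^\theta<\infty$, $\theta\ge1$ and $\theta\beta>1$; see also Csörgő [4]. Arenal-Gutiérrez, Matrán and Cuesta-Albertos [5, Theorem 2.1], as quoted in [6, Lemma 1], need only $m(n)/(n^{1/\theta}\log n)\to\infty$ under the same moment assumption. The subject is surveyed in [7]. For $\theta>1$, our Theorem 2.1 removes the logarithm and includes the endpoint $\theta\beta=1$. Its proof uses only the classical strong law, the Markov inequality and the Borel–Cantelli lemma. It needs no truncation, expansion of high moments, three series theorem, or quoted inequality for sums.

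## 2. RESULTS AND PROOFS

Throughout, we write $m=m(n)$, $Y_i=X_i^r$, $Y_{ni}=X_{ni}^r$, and

$$p=1+\frac\delta r\in(1,2],\qquad A_n=\frac1n\sum_{i=1}^n|Y_i|^p,\qquad M_n=\max_{i\le n}|Y_i|.$$

By (1.1) and the strong law of large numbers, for almost all $w$,

$$\mu_{n;r}\to\mu_r\qquad\text{and}\qquad A:=\sup_nA_n<\infty. \tag{2.1}$$

**THEOREM 2.1.** *Assume (1.1). Let $\beta>0$ be such that (1.2) holds and $E|X|^{r/\beta}<\infty$. Then, for almost all $w$, (1.4) holds, and hence (1.3) holds under every joint law of the bootstrap samples.*

The proof uses one numerical inequality.

**LEMMA 2.2.** *For real $x$ and $1\le p\le2$, we have $e^x\le1+x+|x|^pe^{|x|}$.*

PROOF. We have $e^x-1-x\le\sum_{k\ge2}|x|^k/k!\le\min(1,x^2)\,e^{|x|}\le|x|^pe^{|x|}$. ∎

PROOF OF THEOREM 2.1. By the strong law, the averages of the $|Y_i|^{1/\beta}$ have a finite limit, so $|Y_n|^{1/\beta}/n\to0$ for almost all $w$. Fix such a $w$ that also satisfies (2.1). Then $M_n=o(n^\beta)$, and so $M_n/m\to0$.

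For real $t$, the lemma gives

$$E^*e^{tY_{n1}/m}\le1+\frac{t\mu_{n;r}}m+\frac{A_n|t|^p}{m^p}\,e^{|t|M_n/m}.$$

Use $1+x\le e^x$ and multiply over the $m$ independent draws to get

$$E^*e^{t(\mu^*_{n;r}-\mu_{n;r})}\le\exp\Big(A_n\,m^{1-p}\,|t|^pe^{|t|M_n/m}\Big). \tag{2.2}$$

Given $\epsilon>0$, take $t=\pm(2/\epsilon)\log n$. Then $|t|^pe^{|t|M_n/m}=n^{o(1)}$, while $A_nm^{1-p}=O(n^{-\beta(p-1)})$. Hence the right side of (2.2) tends to $1$. The Markov inequality, applied for each sign of $t$, yields

$$P^*\big(|\mu^*_{n;r}-\mu_{n;r}|>\epsilon\big)\le(2+o(1))\,e^{-|t|\epsilon}=\frac{2+o(1)}{n^2}.$$

This proves (1.4), and (1.3) follows from (2.1) and the Borel–Cantelli lemma. ∎

**COROLLARY 2.3.** *If (1.1) holds and (1.2) holds for some $\beta\ge\frac r{r+\delta}$, then (1.3) and (1.4) hold for almost all $w$.*

PROOF. Here $r/\beta\le r+\delta$, so $E|X|^{r/\beta}<\infty$. ∎

We next show that the added moment condition is necessary.

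**THEOREM 2.4.** *Assume (1.1). Let $\beta>0$ be such that $E|X|^{r/\beta}=\infty$, and let $m(n)=\lceil n^\beta\rceil$. Then (1.4) fails for almost all $w$. If the samples for different $n$ are independent under $P^*$, then, for almost all $w$,*

$$P^*\Big(\limsup_{n\to\infty}|\mu^*_{n;r}|=\infty\Big)=1 .$$

PROOF. Since $E|Y_1|^{1/\beta}=\infty$, we have $\sum_kP(|Y_k|>ck^\beta)=\infty$ for every $c>0$. By the second Borel–Cantelli lemma, $\limsup_k|Y_k|/k^\beta=\infty$ for almost all $w$. Fix such a $w$ that also satisfies (2.1), and an integer $K>A^{1/p}$. Then $E^*|Y_{ni}|\le A_n^{1/p}<K$.

The two events

$$|Y_{n1}|>3Km(n)\qquad\text{and}\qquad\sum_{i=2}^{m(n)}|Y_{ni}|\le2Km(n)$$

are independent, and together they imply $|\mu^*_{n;r}|>K$. The second has probability at least $1/2$ by the Markov inequality.

There are infinitely many $k$ with $|Y_k|>3Km(2k)$. For such $k$ and $k<n\le2k$, the first event occurs whenever the first draw selects $X_k$, so its probability is at least $1/n\ge1/(2k)$. Thus, for infinitely many $k$,

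$$\sum_{n=k+1}^{2k}P^*\big(|\mu^*_{n;r}|>K\big)\ge k\cdot\frac1{2k}\cdot\frac12=\frac14 .$$

Consequently $\sum_nP^*(|\mu^*_{n;r}|>K)=\infty$ for every large integer $K$. As $\mu_{n;r}$ is bounded, (1.4) fails. If the samples are independent, the second Borel–Cantelli lemma shows that, with $P^*$-probability $1$, $|\mu^*_{n;r}|$ exceeds each such $K$ infinitely often. ∎

**COROLLARY 2.5.** *Let $r$ be a positive integer, $0<\delta\le r$, and $\frac{r-\delta}{r+\delta}<\beta<\frac r{r+\delta}$. There is a distribution satisfying (1.1) for which, with independent bootstrap samples of size $\lceil n^\beta\rceil$, (1.3) fails for almost all $w$.*

PROOF. Let $P(X>x)=x^{-r/\beta}$ for $x\ge1$. Then (1.1) holds because $r+\delta<r/\beta$, and $EX^{r/\beta}=\infty$. Apply Theorem 2.4. ∎

Finally, we give a joint law for which no growth rate is needed. Let $Q_n(u)=\inf\{x:F_n(x)\ge u\}$ for $0<u<1$. Take one sequence $U_1,U_2,\ldots$ of independent uniform variables on $(0,1)$, independent of the data, and set

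$$X_{ni}=Q_n(U_i),\qquad 1\le i\le m(n). \tag{2.3}$$

For each $n$ these are independent draws from $F_n$, so they form a bootstrap sample in the sense of [1].

**THEOREM 2.6.** *Assume (1.1), and let the bootstrap samples be given by (2.3). If $m(n)\to\infty$, and in particular if (1.2) holds for some $\beta>\frac{r-\delta}{r+\delta}$, then (1.3) holds for almost all $w$.*

PROOF. Let $F$ and $Q$ be the distribution and quantile functions of $X$. By the Glivenko–Cantelli theorem, $F_n\to F$ for almost all $w$. Fix such a $w$ that also satisfies (2.1). Then $Q_n\to Q$ at the continuity points of $Q$, hence almost everywhere.

Since $Q_n$ is monotone, $|Q_n|\ge|Q_n(u)|$ throughout $(0,u]$ or throughout $[u,1)$. Also $\int_0^1|Q_n|^{rp}=A_n\le A$. Therefore

$$|Q_n(u)|^r\le\Big(\frac A{\min(u,1-u)}\Big)^{1/p},$$

and the right side is integrable because $p>1$. By dominated convergence, the integrable functions $g_k=\sup_{n\ge k}|Q_n^r-Q^r|$ satisfy $\int_0^1g_k\to0$.

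Apply the strong law to the sequence $Q(U_i)^r$ and to each sequence $g_k(U_i)$. With $P^*$-probability $1$, we have $m^{-1}\sum_{i\le m}Q(U_i)^r\to\mu_r$ and, for every $k$,

$$\limsup_{n\to\infty}\Big|\mu^*_{n;r}-\frac1m\sum_{i=1}^mQ(U_i)^r\Big|\le\lim_{n\to\infty}\frac1m\sum_{i=1}^mg_k(U_i)=\int_0^1g_k .$$

Letting $k\to\infty$ gives (1.3). ∎

**REMARKS.** (a) The error in [1] is at its display (2.7), where $r=1$. The lemma of that paper is applied to $|X_i|^{q_j}$ with exponent $(q_j-1+\delta)/q_j$, which requires $E|X|^{q_j-1+\delta}<\infty$. The hypothesis supplies this only for $q_j=2$, whereas $q_j$ ranges up to $2q$, the order of the moment being expanded. The example in our Section 1 also refutes Corollary 2.4 of [1].

(b) The closing remarks of [1] mention the boundary case $\delta=0$, $\beta>1$. This case is true, and (2.2) covers it. If $E|Y_1|<\infty$, then almost surely $M_n=o(n)=o(m)$. Take $p=2$ in the definition of $A_n$ and in (2.2). Then $A_n\le M_n\,n^{-1}\sum_{i\le n}|Y_i|=o(n)$, so $A_nm^{1-p}=o(n^{1-\beta})$, and the proof ends as before.

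(c) The tools used here are classical. Estimate (2.2) is of the Fuk–Nagaev type [8]. Combining an inequality like Lemma 2.2 with $t$ of order $\log n$ is a familiar device for weighted sums; see, for example, Sung [9]. Exponential bounds for bootstrap means are also not new; see [7], [10] and [11]. The economy of the present proof comes from keeping the factor $m^{1-p}$, which absorbs $e^{|t|M_n/m}$ as soon as $M_n=o(m)$. The coupling (2.3) is the usual one behind Skorokhod's representation and the metric used in [2], and the argument with $g_k$ goes back to Maker [12]. The full texts of [3]–[5], [7], [10] and [11] were not consulted, and no priority is claimed for noticing the error in [1].
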